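\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Sm}{\mathcal{S}_m}
\newcommand{\xave}{x_{\textup{ave}}}
\newcommand{\kin}{k_{\textup{in}}}
\newcommand{\kout}{k_{\textup{out}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Zooming quantization for average consensus:\\ global convergence with three symbols\\ and small separated weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The {\em zooming-in/zooming-out} consensus algorithm is known to converge when its alphabet and its initial range are so large that no quantizer ever saturates. We prove that three symbols and any initial range give exponential convergence from every initial state, provided the weights are small, satisfy a generic separation condition, and are matched by the zooming factors. These conditions are local, and involve neither the size nor the spectral gap of the strongly connected network. If the weights are also symmetric, the time constant exceeds that of the unquantized iteration by at most an additive constant, determined by the zooming factors. For arbitrary weights we prove convergence from every initial state using larger alphabets and zooming factors which depend on the network.
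\end{abstract}

\section{Introduction}
When $N$ agents compute the average of their states over digital links, each message can take only finitely many values. The exact average can still be reached if the range of the quantizers follows the size of the signals. In the {\it zooming-in/zooming-out} algorithm of Carli, Fagnani, Frasca and Zampieri \cite{CFFZ}, each agent has a quantizer with $m+2$ symbols. It multiplies the range by $\kout>1$ when the quantizer saturates, and by $\kin<1$ otherwise. Let $\rho$ be the convergence rate without quantization and $l_0$ the initial range. The main theorem of \cite{CFFZ} gives convergence at rate $\kin$ if
\begin{equation}\label{eq:old}
\kin>\rho,\qquad m\ge\frac{(4+3\kin)\sqrt N}{\kin(\kin-\rho)},\qquad l_0>\frac{2(\rho+2)\|x(0)\|}{\kin-3\sqrt N/m}.
\end{equation}
Under \eqref{eq:old} no agent ever zooms out, so the adaptive part of the algorithm is never used. The simulations in \cite{CFFZ} show convergence with $\kin<\rho$, with $m=1$, and with $m$ fixed as $N$ grows, and the analysis of these cases is left open there.

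In this paper we analyze the same algorithm with its zooming-out steps. Our main result, Theorem~\ref{th:main}, needs none of the three conditions in \eqref{eq:old}. It holds in the regime $\kin<\rho$, for every odd $m$ including $m=1$, and for every $x(0)$ and $l_0>0$. It assumes instead that messages from different neighbors cannot cancel each other, which is true for almost all weights, that $\kin\ge1/2$, that $\kout$ is large, and that the weights are small. Each agent can check these assumptions on its own weights, and they can be met on every strongly connected graph. On undirected graphs they can be met with parameters which depend only on the maximum degree. A second result, Theorem~\ref{th:any}, puts no restriction on the weights and removes the condition on $l_0$, at the cost of a large $\kout$ and a larger alphabet.

\subsection{Related works}
Zooming quantizers come from \cite{BL}, and their use for consensus is studied in \cite{CFFZ,CBZ}. Baldan and Zampieri \cite{BZ} modify the scheme and show that, under an additional hypothesis, its parameters can be chosen regardless of $N$.

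The work closest to ours is by Li, Fu, Xie and Zhang \cite{LFXZ}, from which we take the idea of trading a small gain for a small alphabet. They obtain exponential convergence with three symbols on undirected graphs, using a common range which decreases on a preset schedule; see also \cite{LLWL,TKPF}. To avoid saturation, the schedule is computed from a bound on $x(0)$, from $N$, and from the extreme nonzero Laplacian eigenvalues $\lambda_2,\lambda_N$. The resulting time constant is of order $\sqrt N(\lambda_N/\lambda_2)^2$. Corollary~\ref{cor:degree} below uses none of these data and gives the order $\Delta^2/\lambda_2$, where $\Delta$ is the maximum degree. On rings, $N^{9/2}$ is thus replaced by $N^2$.

Other protocols also dispense with a bound on $x(0)$. Olshevsky's ternary protocol \cite{O} allows time-varying undirected graphs, with a convergence time polynomial in $N$ and in the initial values. The algorithm of Makridis et al.\ \cite{MORC} allows unbalanced directed graphs; it makes all agents zoom together by means of max-consensus rounds, which need a bound on the diameter. Compressed gossip algorithms \cite{KSJ} now reach accelerated rates \cite{YYJWZ}, which we do not attain. They assume a compressor whose relative error is uniformly smaller than one, and no map with finitely many values has this property. We know of no earlier convergence proof for the algorithm of \cite{CFFZ} which covers zooming-out steps.

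\subsection{Outline}
Sections~\ref{sec:problem} and~\ref{sec:algo} recall the problem and the algorithm. The main theorem is proved in Section~\ref{sec:main}, and arbitrary weights are treated in Section~\ref{sec:any}. Section~\ref{sec:examples} shows by two examples that the main theorem fails without either of its assumptions on the weights. Section~\ref{sec:outro} lists what remains open.

\section{Average consensus}\label{sec:problem}
Consider $N\ge2$ agents on a strongly connected directed graph $\G$. A {\em controller} is a matrix $K\in\R^{N\times N}$ with the following properties. For $i\ne j$, the weight $K_{ji}$ is zero unless $i$ can transmit to $j$. The matrix $P=I+K$ is doubly stochastic. Its essential spectral radius $\rho$, that is, its spectral radius on the orthogonal complement of the all-ones vector $\1$, is smaller than one. The ideal iteration $x(t+1)=Px(t)$ then converges at rate $\rho$ to $\xave\1$, where $\xave=\frac1N\sum_jx_j(0)$. We call $1/(1-r)$ the {\em time constant} of a rate $r$.

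The set $\Nb_j=\{i\ne j\,|\,K_{ji}>0\}$ of neighbors of $j$ is not empty. With $\|\cdot\|$ the Euclidean norm, define
\[
h=\max_j|K_{jj}|,\qquad \E(v)=-v^TKv=\frac12\sum_{i\ne j}K_{ji}(v_i-v_j)^2,\qquad
\lambda=\min_{v\perp\1,\ \|v\|=1}\E(v).
\]
We call $h$ the {\em gain}. The function $\E^{1/2}$ is a seminorm, and $\lambda>0$. If $K$ is normal then $\lambda\ge1-\rho$, with equality if $K$ is symmetric and $h\le1/2$. The absolute row and column sums of $K$ are at most $2h$. This fact and the Cauchy--Schwarz inequality on each row give
\begin{equation}\label{eq:K}
\|K\|\le2h,\qquad \E(v)\le2h\|v\|^2,\qquad\|Kv\|^2\le2h\,\E(v).
\end{equation}

\subsection{Quantization}
Over digital links, the state of agent $j$ is known to the others only through an estimate $\hat x_j(t)$, and the iteration becomes
\begin{equation}\label{eq:sys}
x(t+1)=x(t)+u(t),\qquad u(t)=K\hat x(t),\qquad t\ge0.
\end{equation}
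We write
\[
y(t)=x(t)-\xave\1,\qquad\hat y(t)=\hat x(t)-\xave\1,\qquad e(t)=x(t)-\hat x(t).
\]
Then $y(t)\perp\1$, $u(t)=K\hat y(t)$ and $y(t+1)=Py(t)-Ke(t)$.

For $m\ge1$, the alphabet $\Sm$ consists of $\pm1$ and the $m$ inner levels $-1+(2i-1)/m$, $1\le i\le m$. The quantizer $q^{(m)}$ maps each point of $[-1,1]$ to a nearest inner level, and every other real number to its sign. In particular $\mathcal S_1=\{-1,0,1\}$.

\section{Zooming-in zooming-out encoding and decoding}\label{sec:algo}
Let $0<\kin<1<\kout$, $l_0>0$ and $c\in[1/2,1]^N$. Agent $j$ starts from $\hat x_j(0)=0$ and the scaling factor $l_j(1)=c_jl_0$. At each time $t\ge1$ it computes
\begin{equation}\label{eq:coder}
\begin{aligned}
z_j(t)&=x_j(t)-\hat x_j(t-1), & s_j(t)&=q^{(m)}\bigl(z_j(t)/l_j(t)\bigr),\\
\hat x_j(t)&=\hat x_j(t-1)+l_j(t)s_j(t),\quad & l_j(t+1)&=\begin{cases}\kin l_j(t)&\text{if }|s_j(t)|<1,\\ \kout l_j(t)&\text{if }|s_j(t)|=1.\end{cases}
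\end{aligned}
\end{equation}
Only $s_j(t)$ is broadcast, and the receivers reconstruct $\hat x_j$ and $l_j$ from it. With $c=\1$ this is exactly the algorithm of \cite{CFFZ}. The use of other vectors $c$ is explained in Remark~\ref{rem:generic}.

Agent $j$ {\em zooms out} at time $t$ if $|z_j(t)|>l_j(t)$, and {\em zooms in} otherwise. Let $n_j(t)$ be the number of its zooming-out steps at times $1,\dots,t-1$, and let $\kappa=\kout/\kin$. For $t\ge1$,
\begin{equation}\label{eq:basic}
l_j(t)=c_jl_0\kin^{t-1}\kappa^{n_j(t)},\qquad z(t)=e(t-1)+u(t-1).
\end{equation}
We denote by $T_0$ the least nonnegative integer such that $l_0\kout^{T_0}\ge\|x(0)\|_\infty$.

\begin{lemma}[One-step error]\label{lem:step}
If agent $j$ zooms out at time $t$, then $|e_j(t)|=|z_j(t)|-l_j(t)$. If it zooms in, then $|e_j(t)|\le l_j(t)/m$, and also $|e_j(t)|\le|z_j(t)|$ when $m$ is odd.
\end{lemma}
\begin{proof}
We have $e_j(t)=z_j(t)-l_j(t)s_j(t)$. Every point of $[-1,1]$ is within $1/m$ of an inner level, and $0$ is an inner level when $m$ is odd.
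\end{proof}

The error at a zooming-out step has no a priori bound. If the messages received by an agent cancel for a long time, its scaling factor becomes tiny compared with those of its neighbors. When the cancellation ends, its estimate stays almost frozen for a long time. The following condition rules this out.

\begin{definition}[Separation]\label{def:sep}
Let $m$ be odd and $0<\eta\le1$. The pair $(K,c)$ is {\em $\eta$-separated} if, for every $j$ and every nonzero vector $(\xi_i)_{i\in\Nb_j}$ with entries in $\Sm$,
\[
\Bigl|\sum_{i\in\Nb_j}K_{ji}c_i\xi_i\Bigr|\ge\eta\sum_{i\in\Nb_j}K_{ji}c_i .
\]
\end{definition}

For $m=1$ and $c=\1$, separation for some $\eta>0$ means that the weights entering each agent have distinct subset sums.

\begin{remark}[Separation is generic]\label{rem:generic}
A pair is separated for some $\eta>0$ unless one of the finitely many sums on the left-hand side vanishes. Hence every controller is separated for almost every $c$.

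One can also keep $c=\1$ and choose $K$. Consider the linear space of matrices with zero row and column sums whose off-diagonal entries are supported on $\G$. Each simple directed cycle gives an element of this space, with weight one on its edges. Every edge lies on such a cycle, so the elements with positive weights on all edges form a nonempty open cone. A simple cycle which enters $j$ from $i$ uses no other edge entering $j$, so none of the above sums vanishes identically. Thus almost every element of the cone is separated. Multiplying it by a small positive number gives a controller with the same $\eta$ and with arbitrarily small gain.
\end{remark}

\section{Convergence with separated weights}\label{sec:main}
The assumptions of this section are
\begin{equation}\label{eq:hyp}
m\text{ odd},\qquad(K,c)\ \eta\text{-separated},\qquad\frac12\le\kin<1,\qquad\kout\ge\frac{64}\eta .
\end{equation}
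The response time of a coder will be
\[
M=3+\left\lceil\frac{\log(3\kout)}{\log(1/\kin)}\right\rceil .
\]
We first show that an agent cannot be left behind. A neighbor can raise its scaling factor only by sending a nonzero symbol. If that factor is already large, separation forces the receiver to zoom out as well.

\begin{lemma}[Bounded saturation]\label{lem:sat}
Assume \eqref{eq:hyp} and $h\le1/4$. Then $|e_j(t)|\le68\,\kout\,l_j(t+1)$ for every $j$ and every $t\ge T_0$.
\end{lemma}
\begin{proof}
Fix $j$, and omit this index from $e,u,z,s,l,n$. Note that $l(t)\le2l(t+1)$ for all $t\ge1$. Let $H=\sum_{i\in\Nb_j}K_{ji}c_i/c_j$. Since $0<H\le1/2$, there is an integer $D\ge1$ such that $A=H\kappa^D$ satisfies $1\le A<\kappa$. For $t\ge1$,
\begin{equation}\label{eq:du}
u(t)=u(t-1)+K_{jj}l(t)s(t)+w(t),\qquad w(t)=\sum_{i\in\Nb_j}K_{ji}l_i(t)s_i(t).
\end{equation}
Let $\nu(t)$ be the largest $n_i(t)$ among the neighbors $i$ with $s_i(t)\ne0$. Put $\nu(t)=-\infty$ if there is no such neighbor or if $t=0$, and read $\kappa^{-\infty}$ as $0$. For $t\ge1$ we have
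\begin{equation}\label{eq:w}
63\,\kappa^{\nu(t)-1}\le\frac{|w(t)|}{Hc_jl_0\kin^{t-1}}\le\kappa^{\nu(t)}.
\end{equation}
The upper bound follows from \eqref{eq:basic}. For the lower bound, the neighbors with $n_i(t)=\nu(t)$ contribute at least $\eta\kappa^{\nu(t)}$ in absolute value, by separation. The others contribute at most $\kappa^{\nu(t)-1}$, and $\eta\kappa\ge64$.

Let $\chi(t)=1$ if $n(t+1)=t$, that is, if $j$ has never zoomed in up to time $t$, and let $\chi(t)=0$ otherwise. We prove by induction that, for all $t\ge0$,
\begin{align}
|e(t)|&\le32A\,l(t+1)+\chi(t)|x_j(0)|,\label{eq:Ie}\\
\nu(t)&\le n(t+2)+D,\label{eq:Inu}\\
|u(t)|&\le16A\,l(t+2).\label{eq:Iu}
\end{align}
They hold at $t=0$, because $e(0)=x_j(0)$ and $u(0)=0$. Let $t\ge1$, and assume them at all earlier times.

{\em Proof of \eqref{eq:Ie}.} If $j$ zooms in at time $t$, then $|e(t)|\le l(t)\le2l(t+1)$. If it zooms out, then $\chi(t)=\chi(t-1)$ and $l(t)\le l(t+1)/64$. The claim then follows from
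\[
|e(t)|\le|e(t-1)|+|u(t-1)|\le32A\,l(t)+\chi(t)|x_j(0)|+16A\,l(t+1).
\]

{\em Proof of \eqref{eq:Inu}.} Suppose that $\nu(t)\ge n(t+2)+D+1$, and take a neighbor $i$ with $n_i(t)=\nu(t)\ge1$. At the time $\tau<t$ of its last zooming-out step, $n_i(\tau)=\nu(t)-1$ and $s_i(\tau)\ne0$. Hence
\[
\nu(t)-1\le\nu(\tau)\le n(\tau+2)+D\le n(t+1)+D\le n(t+2)+D\le\nu(t)-1,
\]
and equality holds throughout. From $\nu(t)-1=n(t+1)+D$ and \eqref{eq:w} we get
\[
|w(t)|\ge63A\,l(t+1).
\]
Since $n(t+2)=n(t+1)$, agent $j$ zooms in at time $t+1$, so $|z(t+1)|\le l(t+1)$. Since $n(t+1)<\nu(t)\le t-1$, we have $\chi(t)=0$. Now substitute $u(t)=z(t+1)-e(t)$ in \eqref{eq:du}, and use \eqref{eq:Ie} at time $t$ and \eqref{eq:Iu} at time $t-1$:
\begin{align*}
|w(t)|&\le|z(t+1)|+|e(t)|+|u(t-1)|+h\,l(t)\\
&\le(1+32A+16A+1)\,l(t+1)\le50A\,l(t+1).
\end{align*}
The two bounds on $|w(t)|$ are in contradiction.

{\em Proof of \eqref{eq:Iu}.} For $1\le\tau\le t$, \eqref{eq:w} and \eqref{eq:Inu} give $|w(\tau)|\le A\,l(\tau+2)/\kin^2\le4A\,l(\tau+2)$. Moreover $h\,l(\tau)\le l(\tau+2)$. Therefore
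\[
|u(\tau)-u(\tau-1)|\le5A\,l(\tau+2),
\]
which settles the case $t=1$. Let $t\ge2$. If $j$ zooms in at both times $t$ and $t+1$, then
\[
|u(t)|\le|z(t+1)|+|e(t)|\le l(t+1)+l(t)\le6\,l(t+2).
\]
Otherwise $l(t+2)\ge32\,l(t)$, and \eqref{eq:Iu} at time $t-2$ gives
\[
|u(t)|\le16A\,l(t)+5A\,l(t+1)+5A\,l(t+2)\le16A\,l(t+2).
\]
This completes the induction.

Finally, if $t\ge T_0$ and $\chi(t)=1$, then $l(t+1)=c_jl_0\kout^t\ge|x_j(0)|/2$. So for all $t\ge T_0$, \eqref{eq:Ie} gives $|e(t)|\le34A\,l(t+1)$, and $A<\kappa\le2\kout$.
\end{proof}

As a consequence, each coder follows its state with an error which is controlled by the recent inputs. Define
\[
\eps_j(t)=|e_j(t)|+\frac{l_j(t+1)}{2\kout}.
\]

\begin{lemma}[Tracking]\label{lem:track}
Assume \eqref{eq:hyp} and $h\le1/4$. For every $j$ and every $t\ge T_0$,
\[
\eps_j(t+1)\le\eps_j(t)+|u_j(t)|,\qquad\eps_j(t+M)\le\frac56\,\eps_j(t)+\sum_{\tau=t}^{t+M-1}|u_j(\tau)|.
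\]
\end{lemma}
\begin{proof}
We omit the index $j$. By Lemma~\ref{lem:step} and \eqref{eq:basic}, a zooming-in step at time $\tau$ gives
\[
\eps(\tau)\le\eps(\tau-1)+|u(\tau-1)|\qquad\text{and}\qquad\eps(\tau)\le\tfrac54\,l(\tau),
\]
and a zooming-out step gives
\[
\eps(\tau)=|z(\tau)|-\tfrac12l(\tau)\le\eps(\tau-1)+|u(\tau-1)|-\tfrac12l(\tau).
\]
This proves the first inequality.

Let $a=\eps(t)>0$. Call $\tau\in\{t+1,\dots,t+M\}$ {\em useful} if it is a zooming-out step with $l(\tau)\ge a/3$, or a zooming-in step with $l(\tau)\le2a/3$. By the estimates above, the second inequality holds as soon as one step is useful. Suppose that none is.

Then every zooming-in step $\tau$ in the interval has $l(\tau+1)>a/3$, so it cannot be followed in the interval by a zooming-out step. All zooming-out steps therefore come first. By Lemma~\ref{lem:sat} and the definition of $\eps$,
\[
\frac a{69\,\kout}\le l(t+1)\le2\kout a .
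\]
There are at most two zooming-out steps, since a third one would have $l(t+3)\ge\kout a/69>a/3$. Hence at least $M-2$ zooming-in steps follow. At the first of them the scaling factor is either $l(t+1)$ or less than $\kout a/3$, so it is at most $2\kout a$. At the last of them it is at most $2\kout\kin^{M-3}a\le2a/3$. That step is useful, a contradiction.
\end{proof}

It remains to close the loop between the coders and the network. We do this by the classical small-gain method in exponentially weighted norms \cite{DV}.

\begin{theorem}[Global convergence]\label{th:main}
Consider the system \eqref{eq:sys}--\eqref{eq:coder}. Assume \eqref{eq:hyp} and
\[
h\le\frac1{100M}.
\]
Then, for every $x(0)\in\R^N$, every $l_0>0$ and every $t\ge T_0$,
\begin{equation}\label{eq:main}
\|x(t)-\xave\1\|+\|\hat x(t)-\xave\1\|\le C\sqrt{MN}\,\max\{l_0,\|x(0)\|_\infty\}\;r^{t-T_0},
\end{equation}
where $C$ is an absolute constant and
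\begin{equation}\label{eq:r1}
r=1-(1-80hM)\lambda .
\end{equation}
If $K$ is symmetric, then \eqref{eq:main} also holds with $r$ given by
\begin{equation}\label{eq:r2}
\frac1{1-r}=\frac1{1-\rho}+20M.
\end{equation}
\end{theorem}
\begin{proof}
{\em The initial phase.} Let $X=\max\{l_0,\|x(0)\|_\infty\}$ and $G=\sqrt NX$. For $t\ge1$ we have $l_j(t)\le l_0\kout^{t-1}\le X\kout^{t-T_0}$. Summing geometric series, we get $|\hat x_j(t)|\le2X\kout^{t-T_0}$, then $|x_j(T_0)|\le2X$, and then $\eps_j(T_0)\le5X$. From now on we move the origin of time to $T_0$, so that
\[
\|y(0)\|\le2G,\qquad\|\eps(0)\|\le5G .
\]

{\em From inputs to errors.} Fix a horizon $T\ge0$, and write
\[
\|f\|_r^2=\sum_{t=0}^Tr^{-2t}\|f(t)\|^2
\]
for a sequence $f$ of scalars or vectors. Let $\beta=5/6$ and $\gamma=10M$. Iterating Lemma~\ref{lem:track} backwards from time $t$ gives
\[
|e_j(t)|\le\beta^{\lfloor t/M\rfloor}\eps_j(0)+\sum_{k=1}^t\beta^{\lfloor(k-1)/M\rfloor}|u_j(t-k)|.
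\]
Since $\lambda\le2h$, both \eqref{eq:r1} and \eqref{eq:r2} satisfy $0<1-r\le1/(15M)$. Hence $r^M\ge14/15=\beta+1/10$, and
\[
\sum_{k\ge1}\beta^{\lfloor(k-1)/M\rfloor}r^{-k}\le\frac M{r^M-\beta}\le\gamma,\qquad
\sum_{t\ge0}\beta^{2\lfloor t/M\rfloor}r^{-2t}\le\frac M{r^{2M}-\beta^2}\le\gamma .
\]
Young's convolution inequality for each agent, followed by the triangle inequality in $\R^N$, yields
\begin{equation}\label{eq:gain}
\|e\|_r\le5\sqrt\gamma\,G+\gamma\|u\|_r .
\end{equation}
We put $\theta=2h\gamma=20hM\le1/5$.

{\em General controllers.} Here $1-r=(1-4\theta)\lambda$. Define $Q\ge0$, $S$ and $F$ by
\[
Q^2=\sum_{t=0}^Tr^{-2t}\E(\hat y(t)),\qquad S=\sqrt\theta\,Q,\qquad F=\sqrt{2h}\,\|e\|_r .
\]
From \eqref{eq:K}, \eqref{eq:gain} and $y=\hat y+e\perp\1$ we obtain
\[
\|u\|_r\le\sqrt{2h}\,Q,\qquad F\le\sqrt\theta\,(5G+S),\qquad\sqrt\lambda\,\|y\|_r\le Q+F .
\]
By \eqref{eq:sys},
\[
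\|y(t+1)\|^2-r^2\|y(t)\|^2=(1-r^2)\|y(t)\|^2-2\E(\hat y(t))+2e(t)^Tu(t)+\|u(t)\|^2 .
\]
Multiply by $r^{-2t}$, sum over $0\le t\le T$, and use $1-r^2\le2(1-4\theta)\lambda$:
\begin{align*}
r^{-2T}\|y(T+1)\|^2&\le4G^2+2(1-4\theta)(Q+F)^2-2Q^2+2FQ+2hQ^2\\
&\le4G^2-8S^2+6FQ+2F^2+2hQ^2 .
\end{align*}
We have $FQ\le5GS+S^2$, $F^2\le10G^2+\frac25S^2$ and $2hQ^2=S^2/\gamma\le S^2/10$. Therefore
\[
0\le r^{-2T}\|y(T+1)\|^2\le24G^2+30GS-S^2\le249\,G^2 .
\]
It follows that $\|y(T+1)\|\le16\,Gr^T$ and $S\le31G$. The latter gives $\|e\|_r\le36\sqrt\gamma\,G$, and so $\|e(T)\|\le36\sqrt\gamma\,Gr^T$. As $T$ is arbitrary, $r\ge1/2$ and $\hat y=y-e$, this proves \eqref{eq:main}.

{\em Symmetric controllers.} Here $\delta=1-r$ satisfies $1/\delta=1/\lambda+2\gamma$. Take an orthonormal basis of $\1^\perp$ made of eigenvectors of $-K$. Along a basis vector with eigenvalue $\mu\in[\lambda,2h]$, the coordinates of $y,e,u$ satisfy
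\begin{equation}\label{eq:mode}
y_\mu(t)=(1-\mu)^ty_\mu(0)+\sum_{k=0}^{t-1}\mu(1-\mu)^ke_\mu(t-1-k),\qquad u_\mu=\mu(e_\mu-y_\mu).
\end{equation}
Since $0\le1-\mu<r$,
\begin{align*}
\sum_{k\ge0}\mu^2\Bigl(\frac{1-\mu}r\Bigr)^{2k}&\le\sum_{k\ge0}\frac{\mu^2(1-\mu)^k}{r^{k+1}}=\frac{\mu^2}{\mu-\delta}\\
&=\mu+\frac1{1/\delta-1/\mu}\le2h+\frac1{2\gamma}\le\frac7{10\gamma}.
\end{align*}
Apply Young's inequality to \eqref{eq:mode} and sum over the basis. As $u\perp\1$ and $\mu\le1/(5\gamma)$, we get
\[
\|u\|_r\le\frac{2G}{\sqrt\gamma}+\frac9{10\gamma}\|e\|_r .
\]
Together with \eqref{eq:gain}, this gives $\|e\|_r\le70\sqrt\gamma\,G$. The Cauchy--Schwarz inequality in \eqref{eq:mode} then gives
\[
\|y(T+1)\|\le2Gr^{T+1}+r^T\|e\|_r/\sqrt\gamma\le72\,Gr^T,
\]
and \eqref{eq:main} follows as before.
\end{proof}

By Remark~\ref{rem:generic}, the assumptions can be met with $m=1$ and $c=\1$ on every strongly connected graph. They imply $1-\rho\le2h\le1/(50M)<1-\kin$, so the theorem lies entirely in the regime $\kin<\rho$. An initial range which is too small costs only the delay $T_0$, which is logarithmic in $\|x(0)\|_\infty/l_0$.

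Formula \eqref{eq:r2} compares the algorithm with the ideal iteration for the same small weights. The next result includes the cost of making the weights small.

\begin{corollary}[Scalability]\label{cor:degree}
Let $\G$ be undirected and connected, with maximum degree $\Delta$, and let $\lambda_2$ be the smallest nonzero eigenvalue of its Laplacian. Take
\[
m=1,\qquad c=\1,\qquad\kin=\tfrac12,\qquad\kout=64\,\Delta\,3^{\Delta+1},
\]
so that $M=O(\Delta)$. There is a symmetric controller, with all edge weights between $1/(200M\Delta)$ and $1/(100M\Delta)$, for which \eqref{eq:main} holds for all $x(0)$ and $l_0>0$ with
\[
\frac1{1-r}\le\frac{200M\Delta}{\lambda_2}+20M=O\Bigl(\frac{\Delta^2}{\lambda_2}\Bigr).
\]
\end{corollary}
\begin{proof}
Assign numbers $\omega_{ij}=\omega_{ji}\in[1/2,1]$ to the edges, one at a time. At each endpoint of the current edge, the numbers already assigned have at most $3^{\Delta-1}$ combinations with coefficients in $\{-1,0,1\}$. Choose the new number at distance at least $3^{-\Delta-1}$ from all of them. This is possible, because the excluded set has length at most $4/9<1/2$.

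At the end, every nontrivial combination at a vertex has absolute value at least $3^{-\Delta-1}$, as one sees by looking at its last assigned edge. Hence the weights $K_{ij}=\omega_{ij}/(100M\Delta)$ are $\eta$-separated with $\eta=3^{-\Delta-1}/\Delta$. They satisfy $h\le1/(100M)$ and $1-\rho\ge\lambda_2/(200M\Delta)$. We conclude by \eqref{eq:r2} and $\lambda_2\le2\Delta$.
\end{proof}

For instance, three symbols and one pair of zooming factors serve the rings of all sizes. The time constant is $O(N^2)$, the same order as for the ideal iteration with maximum-degree weights. On the same graphs, \eqref{eq:old} asks for an alphabet of size at least of order $N^{5/2}$.

\section{Convergence with arbitrary weights}\label{sec:any}
In this section $K$ is any controller, $c=\1$, and $m$ may be even or odd. An agent may now saturate for a long time. We first show that this can amplify the state only by a polynomial factor. Let
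\[
Y(t)=\|y(t)\|_1+\|\hat y(t-1)\|_1,
\]
so that $\|z(t)\|_1\le Y(t)$.

\begin{lemma}[Transient growth]\label{lem:growth}
Let $W\ge1$ be an integer and $\Lambda=12NW^2$. Assume $\kin^W\ge1/2$, $\kappa>2\Lambda$ and $m\ge\kout$. If $Y(t)\le a$ and $\|l(t)\|_\infty\le ma$ at some time $t\ge1$, then $Y(\tau)\le2\Lambda^2a$ for $t\le\tau\le t+W$.
\end{lemma}
\begin{proof}
Let $b=l_0\kin^{t-1}$ and $J_n=[b\kappa^n/2,\,b\kappa^n]$. For $t\le\tau\le t+W$ we have $l_j(\tau)\in J_{n_j(\tau)}$. There is $Z\in[a,2\Lambda a]$ such that no $J_n$ meets $(Z,\Lambda Z]$. Indeed, either $Z=a$ works, or some $J_n$ meets $(a,\Lambda a]$, and then its right endpoint works because $\kappa>2\Lambda$.

We prove by induction that $Y\le\Lambda Z$ on $[t,t+W]$. This holds at time $t$. Suppose that it holds on $[t,t']$ with $t'<t+W$, and let $\tau\in[t,t']$. An agent with $l_j(\tau)>Z$ has $l_j(\tau)>\Lambda Z\ge|z_j(\tau)|$, so it zooms in. Thus zooming-out steps start from scaling factors at most $Z$, and all scaling factors on $[t,t']$ are at most $\max\{ma,\kout Z\}\le mZ$. Hence $|e_j(\tau)|\le Z$ whenever $l_j(\tau)>Z$.

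An agent with $l_j(\tau)\le Z$ has $l_j\le Z$ on the whole of $[t,\tau]$, because $n_j$ is nondecreasing. So it has $|\hat y_j(\tau)|\le a+WZ\le2WZ$. Combining the two cases,
\[
\hat y(\tau)=\Pi(\tau)y(\tau)+f(\tau),\qquad\|f(\tau)\|_1\le2NWZ,
\]
where $\Pi(\tau)$ is diagonal with entries $0$ or $1$. Each column of $I+K\Pi(\tau)$ is a column of $I$ or of $P$, so this matrix does not increase the norm $\|\cdot\|_1$. Therefore $\|y(\tau+1)\|_1\le\|y(\tau)\|_1+4NWZ$. We obtain $\|y\|_1\le5NW^2Z$ up to time $t'+1$, and $\|\hat y(t')\|_1\le7NW^2Z$. Thus $Y(t'+1)\le\Lambda Z$.
\end{proof}

The next proof is a counting argument, similar to the average dwell-time argument for switched systems \cite{HM}. Zooming-out steps enlarge the scaling factors faster than they can enlarge the state, so they cannot go on forever.

\begin{theorem}[Arbitrary controller]\label{th:any}
Consider \eqref{eq:sys}--\eqref{eq:coder} with any controller $K$ and with $c=\1$. Assume one of the following.
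\begin{enumerate}
\item[(a)] A norm $\|\cdot\|_*$ on $\1^\perp$ satisfies $\|v\|\le\|v\|_*\le\Gamma\|v\|$ and $\|Pv\|_*\le\sigma\|v\|_*$, and
\[
\kin>\sigma,\qquad\kappa>\Bigl(\frac{8\Gamma}{\kin^2}\Bigr)^N,\qquad m\ge\frac{2\Gamma\kappa}{\kin-\sigma}.
\]
\item[(b)] An integer $p\ge1$, with $W=(N+1)p$ and $B=288N^2W^4$, satisfies $\|P^{p-1}v\|_1\le\|v\|_1/(8B^2)$ for all $v\perp\1$, and
\[
\kin^W\ge\tfrac12,\qquad\kappa>2B,\qquad m\ge32\,pNB^2\kappa .
\]
\end{enumerate}
Then, for every $x(0)\in\R^N$ and every $l_0>0$, only finitely many zooming-out steps occur, and both $x(t)-\xave\1$ and $\hat x(t)-\xave\1$ are $O(\kin^t)$.
\end{theorem}
\begin{proof}
Let $\bar n(t)=\max_jn_j(t)$. At most $N\bar n(t)$ zooming-out steps occur in the network before time $t$, and $\|l(t)\|_\infty=l_0\kin^{t-1}\kappa^{\bar n(t)}$.

{\em Case (a).} For $t\ge1$ let
\[
V(t)=\max\Bigl\{\|y(t)\|_*,\ \frac{\kin}2\|\hat y(t-1)\|,\ \frac{\|l(t)\|}\kappa\Bigr\},
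\]
and write $V=V(t)$. We always have
\[
\|y(t+1)\|_*\le\sigma V+2\Gamma\|e(t)\|,\qquad\|\hat y(t)\|\le V+\|e(t)\|,
\]
and $\|l(t)\|/m\le(\kin-\sigma)V/(2\Gamma)\le V/2$. If all agents zoom in at time $t$, then $\|e(t)\|\le\|l(t)\|/m$ and $l(t+1)=\kin l(t)$, so that $V(t+1)\le\kin V$.

At an arbitrary step $\|z(t)\|\le3V/\kin$, and
\[
\|e(t)\|\le\|z(t)\|+\frac{\|l(t)\|}m\le\frac{7V}{2\kin},\qquad\|l(t+1)\|\le\kin\|l(t)\|+\kout\|z(t)\|\le4\kappa V.
\]
Hence $V(t+1)\le8\Gamma V/\kin$. Combining the two estimates,
\[
l_0\kin^{t-1}\kappa^{\bar n(t)-1}\le V(t)\le V(1)\,\kin^{t-1}\bigl(8\Gamma/\kin^2\bigr)^{N\bar n(t)} .
\]
The assumption on $\kappa$ forces $\bar n(t)$ to be bounded, and then $V(t)=O(\kin^t)$.

{\em Case (b).} Now let $V(t)=\max\{Y(t),\|l(t)\|_\infty/(2\kappa B)\}$, and again write $V=V(t)$. Lemma~\ref{lem:growth} applies, with $2\Lambda^2=B$, and gives $Y\le BV$ on $[t,t+W]$. A zooming-out step in this interval produces a scaling factor at most $\kout BV$. Since $\kin^W\ge1/2$, it follows that
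\begin{equation}\label{eq:lwin}
\|l(\tau)\|_\infty\le2\kappa BV\kin^{\tau-t}\qquad\text{for }t\le\tau\le t+W.
\end{equation}
In particular $V(t+W)\le BV\le2B\kin^WV$.

Suppose that at most $N$ zooming-out steps occur at times $t,\dots,t+W-1$. Split these times into $N+1$ blocks of length $p$. One block $\tau,\dots,\tau+p-1$ contains no zooming-out step, and on it $\|e\|_1\le d$, where $d=2N\kappa BV/m\le V/(16pB)$. Thus $\|y(\tau+k)\|_1\le\|P^ky(\tau)\|_1+2kd$ for $0\le k\le p$. Using this for $k=p-1$ and $k=p$,
\[
Y(\tau+p)\le2\|P^{p-1}y(\tau)\|_1+4pd\le\frac V{2B}.
\]
By \eqref{eq:lwin} and $m\ge4B^2\kappa$, we can apply Lemma~\ref{lem:growth} at time $\tau+p$ with $a=V/(2B)$. It gives $Y(t+W)\le V/2$, and so $V(t+W)\le\kin^WV$ in this case.

Let $t_k=1+kW$. Among the $k$ intervals $[t_i,t_{i+1})$ with $0\le i<k$, at most $\bar n(t_k)$ contain more than $N$ zooming-out steps. Therefore
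\[
\frac{l_0\kin^{kW}\kappa^{\bar n(t_k)}}{2\kappa B}\le V(t_k)\le V(1)\,\kin^{kW}(2B)^{\bar n(t_k)} .
\]
As $\kappa>2B$, the sequence $\bar n(t_k)$ is bounded. Hence $V(t_k)=O(\kin^{kW})$, and $Y\le BV(t_k)$ on $[t_k,t_{k+1}]$.
\end{proof}

A norm as in (a) exists for every $\kin>\rho$, and for normal $K$ one can take $\Gamma=1$ and $\sigma=\rho$. So (a) gives the conclusion of \cite{CFFZ} for the same controllers and the same rates, with no condition on $l_0$. For normal $K$ and fixed $\kin$ and $\rho$, it uses $O(N)$ bits per message.

An integer $p$ as in (b) always exists, and for normal $K$ one can take $p=O\bigl(\frac1{1-\rho}\log\frac N{1-\rho}\bigr)$. Then $O\bigl(\log\frac N{1-\rho}\bigr)$ bits per message are enough, which is the order required by \eqref{eq:old}. The price is a time constant of order $Np$.

\section{Counterexamples}\label{sec:examples}
We now test the two assumptions on the weights in Theorem~\ref{th:main}. The first example shows that the bound $h\le1/(100M)$ cannot be relaxed by more than an absolute factor. Its weights are $1$-separated.

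\begin{proposition}[Need for a small gain]\label{prop:gain}
Let $N=2$, $K_{12}=K_{21}=h\le1/2$, $m=1$, $c=\1$, $1/2\le\kin<1$ and $\kout\ge64$. If $h\ge24/M$, then $x(t)$ is unbounded for every initial state $(a,-a)$ with $0<|a|\le l_0$.
\end{proposition}
\begin{proof}
Let $L=\log(\kout/3)/\log(1/\kin)$. Then $L>4$ and $3\kout\le(\kout/3)^2$, so $M\le4+2L\le3L$ and $hL\ge8$. The two agents have opposite states and estimates at all times. We follow the first one and omit its index, so that $u=-2h\hat x$. We claim that at each zooming-out time $t$,
\begin{equation}\label{eq:inv}
\tfrac12l(t)\le|\hat x(t)|\le\tfrac32l(t),\qquad|e(t)|\le2l(t).
\end{equation}
A first such time exists, and there $l(t)<|a|\le2l(t)$ and $|\hat x(t)|=l(t)$, so \eqref{eq:inv} holds.

Assume \eqref{eq:inv} at a zooming-out time $t$. Up to and including the next zooming-out time $t+k$,
\[
z(t+i)=e(t)-2hi\,\hat x(t),\qquad l(t+i)=\kout\kin^{i-1}l(t)\qquad(i\ge1).
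\]
Hence $k$ is finite and $k\ge2$. As the agent zooms in at time $t+k-1$,
\[
\bigl(h(k-1)-2\bigr)l(t)\le|z(t+k-1)|\le2l(t+k).
\]
If $l(t+k)<3l(t)$, then $k-1>L$ and the left-hand side exceeds $6l(t)$, which is impossible. So $l(t+k)\ge3l(t)\ge2|\hat x(t)|$. This gives the bounds on $\hat x(t+k)=\hat x(t)\pm l(t+k)$, and also
\[
|e(t+k)|\le|z(t+k-1)|+|\hat x(t)|-l(t+k)\le2l(t+k).
\]
The claim follows, and the scaling factor at least triples from one zooming-out step to the next. Hence $\hat x$ is unbounded, and so are $u$ and $x$.
\end{proof}

\begin{proposition}[Need for separation]\label{prop:sep}
Let $\G$ be the undirected path on the agents $1,2,3$, with all edge weights equal to $h/2$, where $0<h\le1/4$. Let $m$ be odd, $c=\1$ and $\kout\ge64$. There are no $C>0$ and $r\in(0,1)$ such that \eqref{eq:main} holds for all $x(0)$ and $l_0$.
\end{proposition}
\begin{proof}
Take $x(0)=(2,0,-1)$ and $l_0=\kout^{-T}$ with an integer $T\ge1$, so that $T_0=T+1$. For $1\le t\le T$ we have $l_j(t)\le\kout^{t-1-T}$. Summing, $|\hat x_j(t)|\le1/32$ and $|x_j(t)-x_j(0)|\le1/32$. Hence agents $1$ and $3$ zoom out at all these times, with opposite symbols, and $\hat x_1+\hat x_3=0$.

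By induction, $x_2=\hat x_2=0$ and agent $2$ zooms in up to time $T$. Thus $l_2(T+1)\le l_0$ and $|\hat x_2(2T)|\le2l_0\kout^{T-1}\le1/32$, whereas $\xave=1/3$. At $t=2T$ the left-hand side of \eqref{eq:main} exceeds $1/4$, and the right-hand side tends to zero as $T\to\infty$.
\end{proof}

\section{Conclusions}\label{sec:outro}
With small separated weights and suitable zooming factors, the zooming-in/zooming-out algorithm reaches the exact average from every initial state using three symbols. On undirected graphs of bounded degree, its parameters do not depend on the number of agents, and its time constant has the order of the ideal one with maximum-degree weights. For arbitrary weights, the bound on the initial state can be removed by enlarging $\kout$ and the alphabet.

These results do not cover every choice of parameters allowed by \eqref{eq:old}, since Theorem~\ref{th:main} restricts the controller and Theorem~\ref{th:any} needs more symbols. Nor do they cover the equal weights and the value $\kout=2$ simulated in \cite{CFFZ}, or explain the rates faster than $\rho$ observed there. Proposition~\ref{prop:sep} concerns only the uniform estimate \eqref{eq:main}. We do not know whether equal weights and equal initial ranges allow global asymptotic convergence with parameters independent of $N$.

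\end{document}
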